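# Beyond Optimal Weights: Angle-free Low-rank Matrix Recovery with Subspace Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matrix sensing asks for an $n\times n$ matrix of rank $r$ from few linear measurements. Daei, Amini and Haddadi tune a weighted nuclear norm using prior column and row subspaces of dimension $r'$ with known principal angles. We determine, within a factor of three, how many Gaussian measurements any convex regularizer can save with this information, when $r$ and $r'/n\in(0,1)$ are fixed and $n\to\infty$. Let $\cos^2\theta_0=r'/n$, and let $\Lambda$ be the sum of $\sin^2(\theta-\theta_0)$ over the $2r$ principal angles. If no angle is $0^\circ$ or $90^\circ$, the best worst-case threshold lies between $n(6r-3\Lambda)$ and $n(6r-\Lambda)$, up to $o(n)$. Neither constant can be improved. The upper bound is achieved by a norm that does not depend on the angles. An explicit sum of two weighted nuclear norms, also independent of the angles, achieves the part of this saving that comes from one of the two subspaces, for all $r=o(n)$. In contrast, every single weighted nuclear norm needs $(6-o(1))nr$ measurements in the worst case when $\cos^2\theta$ has mean $r'/n$ on each side.

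**Index Terms**—Conic integral geometry, matrix sensing, principal angles, subspace prior information.

## I. Introduction

In matrix sensing one observes $y=\mathcal A(X)\in\mathbb R^m$, where $X\in\mathbb R^{n\times n}$ has rank $r\ll n$, and solves
$$\mathsf P_f:\qquad \min_Z f(Z)\quad\text{s.t.}\quad \mathcal A(Z)=y$$
for a convex regularizer $f$. Throughout, $\mathcal A$ has independent standard Gaussian entries, and recovery means that $X$ is the unique solution. When $r=o(n)$, the nuclear norm needs $(6+o(1))nr$ measurements [2], [3].

Suppose that $r'$-dimensional estimates $\widetilde{\mathcal U},\widetilde{\mathcal V}$ of the column and row spaces $\mathcal U,\mathcal V$ are available. Daei, Amini and Haddadi [1] use
$$f(Z)=\|A^{1/2}ZB^{1/2}\|_*,\tag{1}$$
where $A$ puts one weight on $\widetilde{\mathcal U}$ and another on its orthogonal complement, and $B$ does the same for $\widetilde{\mathcal V}$. They tune the weights from the principal angles, which are assumed known. We ask how much can be gained by leaving the family (1).

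### A. Motivations and Conjectures

It is expected in [1, Sec. I-D] that angles spread evenly around $45^\circ$ bring no gain, partly because one weight covers a whole subspace. Is this a limitation of the weights, or is such a prior useless? And must the angles be known at all?

The authors of [1] also ask how far the analogy with weighted $\ell_1$ minimization extends. A sum of two weighted $\ell_1$ norms is again a weighted $\ell_1$ norm. A sum of two norms of the form (1) need not have that form, and this difference is what we exploit.

### B. Notation

We assume $1\le r\le r'\le n-r$. Let $P_1,P_2$ project onto $\widetilde{\mathcal U},\widetilde{\mathcal U}^\perp$, and let $Q_1,Q_2$ project onto $\widetilde{\mathcal V},\widetilde{\mathcal V}^\perp$. Put
$$\rho=\rho_1=r'/n,\qquad \rho_2=1-\rho,\qquad \theta_0=\arccos\sqrt\rho .$$
We call $\theta_0$ the *chance angle*, since it is the typical angle between a random vector and $\widetilde{\mathcal U}$. For principal angles $\theta_u(j),\theta_v(j)$, $j=1,\dots,r$, define
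$$\Delta_u(j)=\theta_u(j)-\theta_0,\qquad \Lambda_u=\sum_j\sin^2\Delta_u(j).$$
Define $\Delta_v,\Lambda_v$ likewise, and put $\Lambda=\Lambda_u+\Lambda_v$.

The matrix $G$ is $n\times n$ with independent standard normal entries. We write $\mathrm{sgn}(X)$ for the partial isometry in the polar decomposition of $X$, $T$ for the space of matrices $Z$ with $P_{\mathcal U^\perp}ZP_{\mathcal V^\perp}=0$, and $\|\cdot\|$ for the Euclidean or spectral norm.

In the *low-rank regime*, $\rho\in(0,1)$ is fixed, $n\to\infty$ and $r/n\to0$. Error terms in this regime are uniform in the angles and in the regularizer.

### C. Contributions

1. *An explicit program that needs no angles.* For $r=o(n)$, a fixed sum of two weighted nuclear norms needs at most $n(6r-\Lambda_u)+o(nr)$ measurements for every rank-$r$ matrix (Theorem 1).
2. *Using both subspaces.* For fixed $r$ and $\rho$, another angle-free norm needs at most $n(6r-\Lambda)+o(n)$ (Theorem 2). We do not claim that it is efficiently computable.
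3. *The limit of weighting.* In the low-rank regime, the worst-case saving of (1) is bounded in terms of the mean of $\cos^2\theta$ on each side, even for arbitrary positive definite $A,B$. It is $o(nr)$ when both means equal $\rho$ (Proposition 1).
4. *The limit of convex recovery.* In the low-rank regime, with angles strictly between $0^\circ$ and $90^\circ$, no convex regularizer saves more than $3n\Lambda+o(nr)$ in the worst case (Theorem 3).
5. *Sharp constants.* Neither constant in front of $\Lambda$ can be improved, even if the regularizer knows the angles (Theorem 4).

### D. Intuition

Over unit vectors $x$ at angle $\theta$ to $\widetilde{\mathcal U}$, the largest value of $\|G^Tx\|/\sqrt n$ is about
$$1+\cos(\theta-\theta_0)=\|x\|+\sqrt{\rho_1}\|P_1x\|+\sqrt{\rho_2}\|P_2x\|.$$
A regularizer has to dominate this envelope, and it should otherwise be small on the signal. The square of a single weighted norm is affine in $\cos^2\theta$, so lowering it on one side of $\theta_0$ raises it on the other. A sum of two weighted norms can bend down on both sides. Our pair is obtained by replacing the three terms above by a two-point Gauss quadrature.

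### E. Roadmap

Section II gives preliminaries. Section III constructs the regularizers, Section IV gives the lower bounds, and Section V evaluates them on an example. Section VI discusses earlier work, and Section VII collects the lemmas. All proofs are in the Appendix.

## II. Preliminaries

### A. Principal angles between subspaces

As in [1, Lemma 3], there are orthonormal vectors $a_1,\dots,a_r\in\widetilde{\mathcal U}$ and $b_1,\dots,b_r\in\widetilde{\mathcal U}^\perp$ such that the vectors
$$u_j=\cos\theta_u(j)\,a_j+\sin\theta_u(j)\,b_j$$
form an orthonormal basis $U$ of $\mathcal U$. Put $u_j^\perp=-\sin\theta_u(j)\,a_j+\cos\theta_u(j)\,b_j$. Then
$$\mathbb R^n=\mathcal U\oplus\mathcal E_0\oplus\mathcal E_1\oplus\mathcal E_2,$$
where $\mathcal E_0=\mathrm{span}(u_j^\perp)$, $\mathcal E_1=\widetilde{\mathcal U}\ominus\mathrm{span}(a_j)$ and $\mathcal E_2=\widetilde{\mathcal U}^\perp\ominus\mathrm{span}(b_j)$. Let $\Pi_k$ project onto $\mathcal E_k$, and write $x_k=\Pi_kx$.

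For the row space define $v_j$, $V$, $\mathcal F_k$ and $\Pi_k'$ in the same way. Then $X=UCV^T$, where $C$ is invertible but need not be diagonal.

### B. Descent cones and statistical dimension

Let $\mathcal D(f,X)$ be the closure of the convex cone of directions $H$ such that $f(X+tH)\le f(X)$ for some $t>0$. The statistical dimension of a closed convex cone $\mathcal C$ is
$$\delta(\mathcal C)=\mathbb E\|\mathcal P_{\mathcal C}G\|_F^2=\mathbb E\,\mathrm{dist}^2(G,\mathcal C^\circ).$$
The polar of $\mathcal D(f,X)$ contains $t\,\partial f(X)$ for all $t\ge0$.

Write $\delta=\delta(\mathcal D(f,X))$ and fix $\eta>0$. As $\delta\to\infty$, the probability that $\mathsf P_f$ recovers $X$ tends to one if $m\ge(1+\eta)\delta$, and to zero if $m\le(1-\eta)\delta$ [3].

### C. Worst-case thresholds

Given the priors and the angles, let $m(f)$ be the supremum of $\delta(\mathcal D(f,X))$ over all rank-$r$ matrices with those angles. Let $m_{\rm cvx}$ be the infimum of $m(f)$ over all convex $f:\mathbb R^{n\times n}\to\mathbb R$. Let $m_{\rm wt}$ be the infimum over the norms (1) with arbitrary $A,B\succ0$. In both cases $f$ may depend on the priors and the angles.

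## III. The Measurement Threshold for Successful Recovery

Put $R=\sqrt{\rho_1^2+\rho_2^2}$ and
$$A_\pm=\frac{1\pm R}{2\rho_1}P_1+\frac{1\mp R}{2\rho_2}P_2,\qquad \omega_\pm=\frac12\Big(1\pm\frac{\rho_1-\rho_2}{R}\Big).$$
The matrices $A_\pm$ are positive definite and $\omega_\pm>0$. Define $B_\pm$ by replacing $P_k$ with $Q_k$, and set
$$f_L(Z)=2\sum_\pm\omega_\pm\|A_\pm^{1/2}Z\|_*,\qquad f_R(Z)=2\sum_\pm\omega_\pm\|ZB_\pm^{1/2}\|_*.$$

**Theorem 1.** *For every $X$ of rank $r$ and every $\lambda\in[0,1]$, the norm $f=\lambda f_L+(1-\lambda)f_R$ satisfies*
$$\delta(\mathcal D(f,X))\le r(2n-r)+(\sqrt n+\sqrt r+3)^2\big(4r-\lambda\Lambda_u-(1-\lambda)\Lambda_v\big).$$

Proof. See Appendix C.

**Remark 1.** The program $\mathsf P_f$ is a semidefinite program that uses neither the angles nor the rank. For $r=o(n)$ it is never worse than the nuclear norm at leading order, whatever the prior. When $r'=n/2$, with $J=P_1-P_2$,
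$$f_L(Z)=\|(I+J/\sqrt2)^{1/2}Z\|_*+\|(I-J/\sqrt2)^{1/2}Z\|_*.$$
One term favors the prior subspace and the other favors its complement.

To obtain $\Lambda_u$ and $\Lambda_v$ together, put
$$g(Z)=\sum_{k=1,2}\sqrt{\rho_k}\big(\|P_kZ\|_*+\|ZQ_k\|_*\big).$$
Let $g_r$ be the norm whose dual unit ball is
$$\mathcal B=\{Y:\ \langle Y,H\rangle\le g(H)\ \text{ whenever }\ \mathrm{rank}\,H\le r\}.$$
It agrees with $g$ on matrices of rank at most $r$, and it does not depend on the angles.

**Theorem 2.** *Fix $r$ and $\rho\in(0,1)$. Uniformly over all $X$ of rank $r$,*
$$\delta(\mathcal D(g_r,X))\le n(6r-\Lambda+o(1)).$$

Proof. See Appendix E.

## IV. How Many Measurements Can Be Saved

Define the mean angle $\bar\theta_u\in[0,\pi/2]$ by $\cos^2\bar\theta_u=\frac1r\sum_j\cos^2\theta_u(j)$, and define $\bar\theta_v$ likewise.

**Proposition 1.** *In the low-rank regime,*
$$m_{\rm wt}\ge nr\Big[2+\big(\cos(\bar\theta_u-\theta_0)+\cos(\bar\theta_v-\theta_0)\big)^2-o(1)\Big].$$
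*In particular, $m_{\rm wt}=(6+o(1))nr$ if $\bar\theta_u=\bar\theta_v=\theta_0$.*

Proof. See Appendix G.

For $r'=n/2$ and angles symmetric about $45^\circ$, this confirms the expectation of [1] for weighted norms. Theorem 1 shows that the same prior is useful to a convex program.

**Theorem 3.** *In the low-rank regime, if all angles lie in $(0,\pi/2)$, then*
$$m_{\rm cvx}\ge n\sum_{j=1}^r\Big[2+\big(\cos\Delta_u(j)+\cos\Delta_v(j)\big)^2\Big]-o(nr)\ \ge\ n(6r-3\Lambda)-o(nr).$$
*The bound persists if the singular values of $X$ are prescribed and known.*

Proof. See Appendix H.

Theorems 2 and 3 combine as follows.

**Corollary 1.** *Fix $r$, $\rho\in(0,1)$ and angles in $(0,\pi/2)$. Then*
$$6r-3\Lambda-o(1)\ \le\ m_{\rm cvx}/n\ \le\ 6r-\Lambda+o(1).$$
*Thus a prior saves order $n$ measurements if and only if some principal angle differs from $\theta_0$.*

**Theorem 4.** *Fix $r$ and $\rho\in(0,1)$, and let all row angles equal $\theta_0$.*

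*(a) Let $r=2q$ and $0<\epsilon<\min(\theta_0,\pi/2-\theta_0)$. Let the column angles be $\theta_0\pm\epsilon/\sqrt j$, $j=1,\dots,q$. Then*
$$6r-\Lambda-5\epsilon^2-o(1)\ \le\ m_{\rm cvx}/n\ \le\ m(f_L)/n\ \le\ 6r-\Lambda+o(1).$$

*(b) Let all column angles equal $\theta\in(0,\pi/2)$. If first $n\to\infty$ and then $\theta\to0$, the upper and lower limits of $(6r-m_{\rm cvx}/n)/\Lambda$ both tend to $(3+\sqrt\rho)/(1+\sqrt\rho)$.*

Proof. See Appendix I.

**Remark 2.** In (a), $\Lambda=2\epsilon^2\log q+O(1)$ grows without bound. In (b), the limit tends to $3$ as $\rho\to0$. So the constants $1$ and $3$ in Corollary 1 are the best that hold for all ranks, ratios $\rho$ and angles.

For $\rho=1/2$, the example in (a) has $\bar\theta_u=\bar\theta_v=\theta_0$. There, weighted norms save nothing at order $n$, while $f_L$ achieves a fraction of the optimal saving that tends to one as $q\to\infty$.

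## V. Numerical Illustration

Let $r'=n/2$ and let $r$ be even and fixed. On each side, put half of the angles at $45^\circ-\Delta$ and half at $45^\circ+\Delta$. The table evaluates our bounds in units of $nr$ as $n\to\infty$. These are values of the formulas, not simulations.

| $\Delta$ | Best norm of form (1) | $f_L$, at most | $g_r$, at most | Any convex $f$, at least |
|---|---|---|---|---|
| $0^\circ$ | 6 | 6 | 6 | 6 |
| $15^\circ$ | 6 | 5.94 | 5.87 | 5.73 |
| $30^\circ$ | 6 | 5.75 | 5.50 | 5.00 |
| $40^\circ$ | 6 | 5.59 | 5.18 | 4.34 |

## VI. Related Works and Key Differences

Norms of the form (1) were used for subspace priors in [4], and analyzed through restricted isometries in [5]. The multi-weight norm of [6] assigns separate weights to directions inside the prior subspace. It still has the form (1), so Proposition 1 applies to it when only the subspaces and angles are known.

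Other ways of using such priors in matrix completion appear in [7], [8]. Adding the nuclear norm of a projection to the ordinary nuclear norm has also been proposed there; see the review in [9, Sec. 2.1]. We know of no earlier regularizer that provably gains from the spread of the angles, or of an earlier angle-free guarantee like Theorem 1.

The closest work is [1]. The main differences are these.

- We compare with the true threshold of (1), not with the formula of [1, Prop. 3]. The derivation of that formula omits four blocks of $G$, of total dimension $2r(n-2r)$.
- The analysis in [1, Lemma 5] takes the singular vectors of $X$ to be principal vectors. We allow every $C$.
- The neutral angle is $\theta_0$, which equals $45^\circ$ only when $r'=n/2$.
- The counts near $r^2$ reported in [1] concern recovery to relative error $10^{-2}$. Under the hypotheses of Theorem 3, exact recovery needs at least $(2-o(1))nr$ measurements in the worst case. This jump at angle zero was pointed out in [5, Remark 4].

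Optimality among all convex regularizers is studied in [10] for criteria based on restricted isometries. That paper also suggests the worst-case statistical dimension as a criterion. Our orbit argument follows the atomic-norm viewpoint of [2], [10].

Among our tools, Lemma 1 is a finite-dimensional case of a splitting lemma of Pisier–Shlyakhtenko and Xu; see [11, Lemma 3.1]. Lemma 3 rests on [12], and the Gaussian comparison in Appendix C is Gordon's [13]. Lemma 4 adapts Golub–Kahan bidiagonalization [14]. The angles in Theorem 4(a) are modeled on the near-extremal sequences of Hardy's inequality.

## VII. Useful Lemmas

### A. Sums of two weighted norms

**Lemma 1.** *If $\|Y^Tx\|\le\|D_1x\|+\|D_2x\|$ for all $x$, then $\langle Y,H\rangle\le\|D_1H\|_*+\|D_2H\|_*$ for all $H$.*

Proof. See Appendix A.

**Lemma 2.** *Let $u$ be a unit vector at angle $\theta$ to $\widetilde{\mathcal U}$. Put $\Delta=\theta-\theta_0$ and $p_\pm=\|A_\pm^{1/2}u\|$. Then*
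$$\Big(2\sum_\pm\omega_\pm p_\pm\Big)^2\ge2+2\cos^2\Delta,\qquad \Big\|2\sum_\pm\omega_\pm\frac{A_\pm u}{p_\pm}\Big\|^2\le4-\sin^2\Delta.$$

Proof. See Appendix B.

### B. Spectral analysis of large random matrices

**Fact 1** [12]. *Let $M$ be a centered symmetric $d\times d$ matrix with jointly Gaussian entries. Put $\sigma^2=\|\mathbb EM^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. For fixed $Z\succ0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,*
$$M\preceq Z^{-1}+\mathbb E[MZM]+c_0\big(\sqrt{v\sigma}(\log d)^{3/4}+vt\big)I,$$
*where $c_0$ is an absolute constant.*

This is [12, Theorem 2.1] applied with mean $-Z^{-1}-\mathbb E[MZM]$. Lehner's formula [12, Lemma 2.4], shifted by a large multiple of $I$, places the spectrum of the associated free model in $(-\infty,0]$.

**Lemma 3.** *Fix $k$ and $\eta>0$. Let $(E_i)_{i=1}^4$ and $(E_i')_{i=1}^4$ be two families of orthogonal projections, each summing to $I$, with ranks $d_i$ and $d_i'$. With probability $1-O(e^{-cn})$, every $H$ of rank at most $k$ satisfies*
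$$\langle G,H\rangle\le\sum_i\Big(\sqrt{d_i}\,\|E_iH\|_*+\sqrt{d_i'}\,\|HE_i'\|_*\Big)+\eta\sqrt n\,\|H\|_*.$$
*The constants depend only on $k$ and $\eta$.*

Proof. See Appendix D.

### C. Test directions

**Lemma 4.** *In the low-rank regime, for all $\phi,\phi'\in[0,\pi/2]$ there is a random matrix $W$ with*
$$\|W\|_F^2=o(1/r),\qquad \mathbb E\langle G,W\rangle\ge\sqrt n\big(\cos(\phi-\theta_0)+\cos(\phi'-\theta_0)-o(1)\big),$$
*where the first bound is deterministic. Moreover:*

- *$W$ is an average of matrices $xy^T$. Here $x\in\mathcal E_1\oplus\mathcal E_2$ and $y\in\mathcal F_1\oplus\mathcal F_2$ are unit vectors at angles $\phi$ and $\phi'$ to the priors.*
- *The law of each pair $(x,y)$ is invariant under separate orthogonal maps of $\mathcal E_1,\mathcal E_2,\mathcal F_1,\mathcal F_2$.*
- *$W$ depends only on $(\Pi_1+\Pi_2)G(\Pi_1'+\Pi_2')$ and on randomness independent of $G$.*

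**Lemma 5.** *Let a closed convex cone $\mathcal C$ contain a subspace $\mathcal L$. If $H\in\mathcal C\cap\mathcal L^\perp$ is random and $0<\mathbb E\|H\|_F^2<\infty$, then*
$$\delta(\mathcal C)\ge\dim\mathcal L+\frac{(\mathbb E\langle G,H\rangle)_+^2}{\mathbb E\|H\|_F^2}.$$

Proofs. See Appendix F.

## VIII. Conclusion

For fixed rank, priors of dimension proportional to $n$, and angles strictly between $0^\circ$ and $90^\circ$, the number of Gaussian measurements that convex recovery can save lies between $n\Lambda$ and $3n\Lambda$, up to $o(n)$. The saving $n\Lambda$ requires no knowledge of the angles, and it is available in cases where no single weighting helps. Two questions remain open: the exact threshold for a general list of angles, and whether an efficiently computable norm achieves the bound of Theorem 2.

## Appendix: Proofs of Main Results and Lemmas

### A. Proof of Lemma 1

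By stacking $\epsilon I$ under each $D_i$ and letting $\epsilon\to0$, we may assume that $D_1,D_2$ are injective. Write $H=H_0V_0^T$, where $H_0$ is injective and $V_0$ has orthonormal columns.

The matrices $M_i=(H_0^TD_i^TD_iH_0)^{1/2}$ are positive definite, so they are simultaneously diagonalizable by congruence. Thus $M_i=\sum_j\sigma_{ij}y_jy_j^T$ for a basis of unit vectors $y_j$ and numbers $\sigma_{ij}>0$.

Let $(y_j^*)$ be the dual basis and put $z_j=H_0y_j^*$. Then $H_0=\sum_jz_jy_j^T$ and $\|D_iz_j\|=\|M_iy_j^*\|=\sigma_{ij}$. Hence
$$\langle Y,H\rangle\le\sum_j\|Y^Tz_j\|\le\sum_{i,j}\sigma_{ij}=\operatorname{tr}M_1+\operatorname{tr}M_2=\|D_1H\|_*+\|D_2H\|_*.\qquad\blacksquare$$

### B. Proof of Lemma 2

The definitions give
$$\omega_++\omega_-=1,\qquad \omega_+A_++\omega_-A_-=I,\qquad 4\omega_+\omega_-=2\rho_1\rho_2/R^2.\tag{2}$$
Put $\alpha=\cos\theta/\sqrt{\rho_1}$ and $\beta=\sin\theta/\sqrt{\rho_2}$. Then
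$$p_+^2+p_-^2=\alpha^2+\beta^2,\qquad p_+^2-p_-^2=R(\alpha^2-\beta^2),\qquad \sin^2\Delta=\rho_1\rho_2(\alpha-\beta)^2.$$
Since $R<1$, the number $z=\alpha\beta/(p_+p_-)$ lies in $[0,1]$. Also,
$$k:=\frac{(\alpha+\beta)^2}{(p_++p_-)^2}=1-(1-z)\frac{2p_+p_-}{(p_++p_-)^2}\in\Big[\frac{1+z}2,\,1\Big].$$

Write $u=\cos\theta\,a+\sin\theta\,b$ with unit vectors $a\in\widetilde{\mathcal U}$, $b\in\widetilde{\mathcal U}^\perp$, and let $u^\perp=-\sin\theta\,a+\cos\theta\,b$. The vector $e=2\sum\omega_\pm A_\pm u/p_\pm$ lies in the span of $u$ and $u^\perp$. By (2),
$$\langle e,u\rangle^2=\Big(2\sum\omega_\pm p_\pm\Big)^2=4-4\omega_+\omega_-(p_+-p_-)^2=4-2k\sin^2\Delta.$$
As $k\le1$, the first claim follows.

Next, $\omega_\pm\langle A_\pm u,u^\perp\rangle=\mp\cos\theta\sin\theta/(2R)$, so
$$\langle e,u^\perp\rangle^2=\frac{\cos^2\theta\sin^2\theta}{R^2}\Big(\frac1{p_-}-\frac1{p_+}\Big)^2=z^2k\sin^2\Delta.$$
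Therefore $\|e\|^2=4-k(2-z^2)\sin^2\Delta$. The second claim follows from
$$k(2-z^2)\ge\tfrac12(1+z)(2-z^2)=1+\tfrac12z(1-z)(2+z)\ge1.\qquad\blacksquare$$

### C. Proof of Theorem 1

*Step 1: one weighted norm.* Let $A=\gamma_1P_1+\gamma_2P_2\succ0$ and $\kappa_j=u_j^TAu_j$. Put
$$S_A=A^{1/2}\,\mathrm{sgn}(A^{1/2}X),\qquad D_A=P_{(A^{1/2}\mathcal U)^\perp}A^{1/2}.$$
The subdifferential of the nuclear norm gives
$$\|A^{1/2}H\|_*\ge\langle S_A,H\rangle+\|D_AHP_{\mathcal V^\perp}\|_*\quad\text{for all }H,\tag{3}$$
with equality at $H=X$. We have $\|D_Ax\|=\min_{u\in\mathcal U}\|A^{1/2}(x-u)\|$. Minimizing separately in each plane $\mathrm{span}(a_j,b_j)$ yields
$$\|D_Ax\|^2=\sum_j\frac{\gamma_1\gamma_2}{\kappa_j}\langle x,u_j^\perp\rangle^2+\|A^{1/2}(x_1+x_2)\|^2.\tag{4}$$

*Step 2: domination of the envelope.* Put $\ell(x)=\sqrt{\rho_1}\|x_1\|+\sqrt{\rho_2}\|x_2\|$ and $N(x)=2\sum\omega_\pm\|D_{A_\pm}x\|$. We claim that
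$$N(x)\ge\|x\|+\ell(x)\qquad(x\in\mathcal U^\perp).\tag{5}$$
For both $A_+$ and $A_-$ we have $\gamma_1\gamma_2=1/2$. By (4) and the triangle inequality in $\mathbb R^{r+1}$,
$$N(x)^2\ge2\sum_j\langle x,u_j^\perp\rangle^2\Big(\sum_\pm\omega_\pm\kappa_{\pm,j}^{-1/2}\Big)^2+\Big(2\sum_\pm\omega_\pm\|A_\pm^{1/2}(x_1+x_2)\|\Big)^2.$$
By (2), $\sum_\pm\omega_\pm\kappa_{\pm,j}=1$. Jensen's inequality then shows that the first term is at least $2\|x_0\|^2$.

If $x_1+x_2$ makes angle $\theta$ with $\widetilde{\mathcal U}$, then $\ell(x)=\|x_1+x_2\|\cos(\theta-\theta_0)$. By Lemma 2, the second term is at least $2\|x_1+x_2\|^2+2\ell(x)^2$. Thus $N(x)^2\ge2\|x\|^2+2\ell(x)^2$, which implies (5).

*Step 3: a subgradient.* Let $G_\perp=P_{\mathcal U^\perp}GP_{\mathcal V^\perp}$ and
$$K=\{x\in\mathcal U^\perp:\|x\|+\ell(x)\le1\},\qquad \tau_L=\max_{x\in K}\|G_\perp^Tx\|.$$
Define $\tau_R$ symmetrically and put $\tau=\max(\tau_L,\tau_R)$, which is positive almost surely.

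By (5), $\|G_\perp^Tx\|\le\tau N(x)$ for all $x\in\mathbb R^n$, since both sides ignore the component of $x$ in $\mathcal U$. Apply Lemma 1 to $HP_{\mathcal V^\perp}$ and use (3). With $S_L=2\sum\omega_\pm S_{A_\pm}$, this gives
$$\langle S_L+G_\perp/\tau,\,H\rangle\le f_L(H)\quad\text{for all }H,$$
with equality at $H=X$. So $S_L+G_\perp/\tau\in\partial f_L(X)$. In the same way, $S_R+G_\perp/\tau\in\partial f_R(X)$ for the analogous matrix $S_R$.

Let $S=\lambda S_L+(1-\lambda)S_R$. Then $S\in T$, and $\tau$ is independent of $\mathcal P_TG$. Hence
$$\delta(\mathcal D(f,X))\le\mathbb E\|\mathcal P_TG-\tau S\|_F^2=r(2n-r)+\mathbb E[\tau^2]\,\|S\|_F^2.\tag{6}$$

*Step 4: the size of $\tau$.* Let $\xi,\xi'$ be standard Gaussian vectors and $\zeta$ a standard normal scalar, all independent of each other and of $G$. For $x\in K$ and unit $y\in\mathcal V^\perp$, compare the processes
$$x^TGy+\zeta\|x\|\qquad\text{and}\qquad\langle\xi,x\rangle+\|x\|\langle\xi',y\rangle.$$
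Their variances agree, and their covariances differ by
$$(\|x\|\|x'\|-\langle x,x'\rangle)(1-\langle y,y'\rangle)\ge0.$$
By Jensen's and Slepian's inequalities, $\mathbb E\tau_L$ is at most the expected supremum of the second process. That supremum is at most
$$\sqrt n+\|\Pi_0\xi\|+(\|\xi'\|-\sqrt n)_++\sum_{k=1,2}\big(\|\Pi_k\xi\|-\sqrt{\rho_kn}\big)_+.$$

A 1-Lipschitz function $h$ of a standard Gaussian vector has variance at most $1$, so $\mathbb E(h-\mathbb Eh)_+\le1/2$. This gives $\mathbb E\tau_L,\ \mathbb E\tau_R\le\sqrt n+\sqrt r+3/2$.

Both $\tau_L$ and $\tau_R$ are 1-Lipschitz in $G$. The same fact therefore gives $\mathbb E\tau\le\sqrt n+\sqrt r+5/2$, and then $\mathbb E\tau^2\le(\sqrt n+\sqrt r+3)^2$.

*Step 5: the size of $S$.* Put $K_\pm=U^TA_\pm U$, which is diagonal. Then
$$S_{A_\pm}=A_\pm UK_\pm^{-1/2}O_\pm V^T,$$
where $O_\pm$ is the orthogonal polar factor of $K_\pm^{1/2}C$. For signs $i,i'$,
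$$\langle S_{A_i},S_{A_{i'}}\rangle=\operatorname{tr}\big(O_i^T\Gamma_{ii'}O_{i'}\big),\qquad\Gamma_{ii'}=K_i^{-1/2}U^TA_iA_{i'}UK_{i'}^{-1/2}.$$
Each $\Gamma_{ii'}$ is diagonal and positive, so this trace is at most $\operatorname{tr}\Gamma_{ii'}$. By Lemma 2,
$$\|S_L\|_F^2\le\sum_j\Big\|2\sum_\pm\omega_\pm\frac{A_\pm u_j}{\sqrt{\kappa_{\pm,j}}}\Big\|^2\le4r-\Lambda_u.$$
Likewise $\|S_R\|_F^2\le4r-\Lambda_v$. Convexity of $\|\cdot\|_F^2$ and (6) finish the proof. $\blacksquare$

### D. Proof of Lemma 3

By scaling, assume $H=\Phi\Psi^T$ with $\Phi,\Psi\in\mathbb R^{n\times k}$ and $\|\Phi\|_F^2=\|\Psi\|_F^2=\|H\|_*=1$. For positive definite $k\times k$ matrices $Z_i,Z_i'$, apply Fact 1 to
$$M=\frac1{\sqrt n}\begin{bmatrix}0&G\otimes I_k\\G^T\otimes I_k&0\end{bmatrix},\qquad Z=\mathrm{diag}\Big(\sum_iE_i\otimes Z_i,\ \sum_iE_i'\otimes Z_i'\Big).$$
Here $\sigma=1$, $v^2=2k/n$, and
$$\mathbb E[MZM]=\mathrm{diag}\Big(I\otimes\sum_i\frac{d_i'}nZ_i',\ I\otimes\sum_i\frac{d_i}nZ_i\Big).$$
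Take $t$ to be a small multiple of $\sqrt n$, and evaluate the quadratic forms at $(\Phi,\Psi)$. With probability $1-O(e^{-cn})$, simultaneously for all such $\Phi,\Psi$,
$$\frac{2\langle G,H\rangle}{\sqrt n}\le\eta+\sum_i\operatorname{tr}\Big(Z_i^{-1}\Phi^TE_i\Phi+\frac{d_i}nZ_i\Psi^T\Psi\Big)+\sum_i\operatorname{tr}\Big(Z_i'^{-1}\Psi^TE_i'\Psi+\frac{d_i'}nZ_i'\Phi^T\Phi\Big).$$

For $M_1,M_2\succeq0$,
$$\inf_{Z\succ0}\operatorname{tr}(Z^{-1}M_1+ZM_2)=2\operatorname{tr}\big(M_2^{1/2}M_1M_2^{1/2}\big)^{1/2}.$$
So the infimum of the two sums over all $Z_i,Z_i'$ equals
$$\frac2{\sqrt n}\sum_i\Big(\sqrt{d_i}\,\|E_iH\|_*+\sqrt{d_i'}\,\|HE_i'\|_*\Big).$$

The data $(\Phi^TE_i\Phi,\ \Psi^TE_i'\Psi,\ d_i/n,\ d_i'/n)_i$ range within a compact set that does not depend on $n$. The two sums and their infimum are continuous in these data. Hence finitely many choices of $(Z_i,Z_i')$ come within $\eta$ of the infimum everywhere. A union bound over these choices proves the lemma. $\blacksquare$

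### E. Proof of Theorem 2

Let $\Theta=\mathrm{diag}(\theta_u(j))$, and let $O_1,O_2$ be orthogonal polar factors of $(\cos\Theta)C$ and $(\sin\Theta)C$. Put $S_1=[a_1\cdots a_r]\,O_1V^T$. Then
$$\|P_1H\|_*\ge\langle S_1,H\rangle+\|\Pi_1HP_{\mathcal V^\perp}\|_*,$$
with equality at $H=X$. The other three terms of $g$ satisfy analogous inequalities.

For any $H$, write $\widehat H=P_{\mathcal U^\perp}HP_{\mathcal V^\perp}-\Pi_0H\Pi_0'$. Adding the four inequalities gives
$$g(H)\ge\langle S,H\rangle+g_\perp(H),\qquad g_\perp(H)=\sum_{k=1,2}\sqrt{\rho_k}\big(\|\Pi_k\widehat H\|_*+\|\widehat H\Pi_k'\|_*\big),\tag{7}$$
with equality at $H=X$. Here $S=U_*V^T+UV_*^T$, where
$$U_*=\sqrt{\rho_1}\,[a_1\cdots a_r]\,O_1+\sqrt{\rho_2}\,[b_1\cdots b_r]\,O_2,$$
and $V_*$ is defined in the same way for the rows.

Both $U_*$ and $V_*$ have orthonormal columns. Row $j$ of $U^TU_*$ has norm at most
$$\sqrt{\rho_1}\cos\theta_u(j)+\sqrt{\rho_2}\sin\theta_u(j)=\cos\Delta_u(j).$$
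Consequently,
$$\|S\|_F^2\le2r+\|U^TU_*\|_F^2+\|V^TV_*\|_F^2\le4r-\Lambda.$$

If $\mathrm{rank}\,H\le r$, then $\mathrm{rank}\,\widehat H\le2r$. Since $\Pi_0\widehat H\Pi_0'=0$, we also have $\|\widehat H\|_*\le g_\perp(H)/\sqrt{\min_k\rho_k}$.

Apply Lemma 3 with $k=2r$ and the decompositions of Section II-A. With probability $1-O(e^{-cn})$, every $H$ of rank at most $r$ satisfies
$$\langle\widehat G,H\rangle=\langle G,\widehat H\rangle\le t\,g_\perp(H),\qquad t=\sqrt n+\frac{2\sqrt r+\eta\sqrt n}{\sqrt{\min_k\rho_k}}.$$
On this event, (7) shows that $S+\widehat G/t$ lies in $\mathcal B$ and has inner product $g_r(X)$ with $X$. It is therefore a subgradient of $g_r$ at $X$.

Off this event, bound the distance to the polar cone by $\|G\|_F$. Since $\mathbb E\|G-\widehat G\|_F^2=2nr$,
$$\delta(\mathcal D(g_r,X))\le2nr+t^2(4r-\Lambda)+o(1).$$
As $\eta>0$ was arbitrary, the theorem follows. $\blacksquare$

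### F. Proofs of Lemmas 4 and 5

*Lemma 4.* Restrict $G$ to $(\mathcal E_1\oplus\mathcal E_2)\times(\mathcal F_1\oplus\mathcal F_2)$. Let $L=\lceil(n/r)^{1/3}\rceil$. Start from independent uniform unit vectors $y_k^{(1)}\in\mathcal F_k$, $k=1,2$. For $i=1,\dots,rL^2$, do the following.

1. Put $y^{(i)}=\cos\phi'\,y_1^{(i)}+\sin\phi'\,y_2^{(i)}$.
2. Let $x_k^{(i)}$ be the normalized projection of $Gy^{(i)}$ onto $\mathcal E_k\ominus\mathrm{span}(x_k^{(1)},\dots,x_k^{(i-1)})$.
3. Put $x^{(i)}=\cos\phi\,x_1^{(i)}+\sin\phi\,x_2^{(i)}$.
4. Let $y_k^{(i+1)}$ be the normalized projection of $G^Tx^{(i)}$ onto $\mathcal F_k\ominus\mathrm{span}(y_k^{(1)},\dots,y_k^{(i)})$.

Each vector multiplied by $G$ or $G^T$ is determined by the starting vectors and the earlier products. Given these, the compression of $G$ to the orthogonal complements of the vectors already used remains standard Gaussian.

Each projection above is therefore a standard Gaussian vector of dimension $\rho_kn-o(n)$, because $rL^2=o(n)$. It follows that
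$$\mathbb E\,x^{(i)T}Gy^{(i)}\ge\sqrt n\big(\cos(\phi-\theta_0)-o(1)\big),\qquad \mathbb E\,x^{(i)T}Gy^{(i+1)}\ge\sqrt n\big(\cos(\phi'-\theta_0)-o(1)\big).$$
By construction, $x^{(i)T}Gy^{(i')}=0$ unless $i'\in\{i,i+1\}$.

Split the indices into $rL$ consecutive groups of length $L$. For each group put $x=L^{-1/2}\sum x^{(i)}$ and $y=L^{-1/2}\sum y^{(i)}$. These unit vectors have the required angles, and
$$\mathbb E\,x^TGy\ge\sqrt n\big(\cos(\phi-\theta_0)+(1-1/L)\cos(\phi'-\theta_0)-o(1)\big).$$
Let $W$ be the average of $xy^T$ over the groups. Vectors from different groups are orthogonal, so $\|W\|_F^2=1/(rL)$. The construction commutes with orthogonal maps of the four subspaces, which gives the invariance. $\blacksquare$

*Lemma 5.* The cone is the orthogonal sum of $\mathcal L$ and $\mathcal C'=\mathcal C\cap\mathcal L^\perp$, so $\delta(\mathcal C)=\dim\mathcal L+\delta(\mathcal C')$. Also $\langle G,H\rangle\le\|\mathcal P_{\mathcal C'}G\|_F\|H\|_F$. Take expectations and apply the Cauchy–Schwarz inequality. $\blacksquare$

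### G. Proof of Proposition 1

Here and below, let
$$\mathcal L=\mathrm{span}\{xv_j^T,\ u_jy^T:\ x\in\mathcal E_1\oplus\mathcal E_2,\ y\in\mathcal F_1\oplus\mathcal F_2,\ 1\le j\le r\}.$$
This is a subspace of $T$ of dimension $2r(n-2r)$.

Let $f$ be given by (1). Put
$$\bar\kappa=\cos^2\bar\theta_u\,\frac{\operatorname{tr}P_1A}{r'}+\sin^2\bar\theta_u\,\frac{\operatorname{tr}P_2A}{n-r'},$$
and define $\bar\kappa'$ from $B$ and $\bar\theta_v$ in the same way.

The average of $\operatorname{tr}U^TAU$ over orthogonal maps preserving $\widetilde{\mathcal U}$ is $r\bar\kappa$. We can thus choose $U,V$ with the prescribed angles so that $K=U^TAU$ and $K'=V^TBV$ have traces at least $r\bar\kappa$ and $r\bar\kappa'$. Averaging again, there is an orthogonal $O$ with
$$\|K^{1/2}OK'^{1/2}\|_F^2\ge\frac{\operatorname{tr}K\,\operatorname{tr}K'}r\ge r\bar\kappa\bar\kappa'.$$

Take $X=UK^{-1/2}OK'^{-1/2}V^T$. Then $A^{1/2}XB^{1/2}$ is a partial isometry. The directional derivative $f'(X;H)$ is sublinear, is at most $f(H)$, and equals $\langle AXB,H\rangle$ for $H\in T$.

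Since $X$ does not minimize $f$, we have $\mathcal D(f,X)=\{H:f'(X;H)\le0\}$. In particular, this cone contains a subspace of $\mathcal L$ of codimension at most one.

Let $H_0=UK^{1/2}OK'^{1/2}V^T$, so that $f'(X;-H_0)=-\|H_0\|_F^2$. Take $W$ from Lemma 4 with angles $\bar\theta_u,\bar\theta_v$. Then
$$H=W-f(W)\,H_0/\|H_0\|_F^2\ \in\ \mathcal D(f,X)\cap\mathcal L^\perp.$$
By convexity of $f^2$ and the invariance in Lemma 4,
$$\mathbb Ef(W)^2\le\mathbb E[x^TAx]\;\mathbb E[y^TBy]\le(1+o(1))\,\bar\kappa\bar\kappa'.$$
Hence $\mathbb E\|H\|_F^2\le(1+o(1))/r$.

Also $\mathbb E\langle G,H\rangle=\mathbb E\langle G,W\rangle$, because $W$ is independent of $\langle G,H_0\rangle$. Lemma 5 gives the lower bound. The matching upper bound when $\bar\theta_u=\bar\theta_v=\theta_0$ comes from the nuclear norm. $\blacksquare$

### H. Proof of Theorem 3

Fix a convex $f$ and numbers $\sigma_1,\dots,\sigma_r>0$. Let $\mathcal O$ be the orbit of $\sum_j\sigma_ju_jv_j^T$ under the maps $Z\mapsto OZO'^T$, where $O$ and $O'$ are orthogonal and preserve $\widetilde{\mathcal U}$ and $\widetilde{\mathcal V}$. Every point of $\mathcal O$ has the prescribed angles and singular values.

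The continuous function $f$ attains its maximum on $\mathcal O$ at some $X$. After changing the frames, $X=\sum_j\sigma_ju_jv_j^T$, and
$$X'-X\in\mathcal D(f,X)\quad\text{for all }X'\in\mathcal O.\tag{8}$$

Rotate $a_j$ through a small angle of either sign toward a unit vector $x\in\mathcal E_1$. Since $\cos\theta_u(j)\ne0$, (8) gives $\pm xv_j^T\in\mathcal D(f,X)$ in the limit. The same argument for $b_j$ and for the rows shows that $\mathcal L\subseteq\mathcal D(f,X)$.

Now take unit vectors $x\in\mathcal E_1\oplus\mathcal E_2$ and $y\in\mathcal F_1\oplus\mathcal F_2$ at angles $\theta_u(j)$ and $\theta_v(j)$. Replacing $(u_j,v_j)$ by $(x,y)$ keeps us in $\mathcal O$. So if $W_j$ is the matrix of Lemma 4 for these angles, then
$$W_j-u_jv_j^T\in\mathcal D(f,X)\cap\mathcal L^\perp.\tag{9}$$

Put $\mu_j=\cos\Delta_u(j)+\cos\Delta_v(j)\in[0,2]$ and $H=\sum_j\mu_j(W_j-u_jv_j^T)$. Then
$$\mathbb E\langle G,H\rangle\ge\sqrt n\Big(\sum_j\mu_j^2-o(r)\Big),\qquad\|H\|_F^2\le\sum_j\mu_j^2+o(r).$$
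Lemma 5 proves the first inequality of the theorem.

For the second, let $c,d\in[0,1]$. Then $(c-d)^2\le|c^2-d^2|\le(1-c^2)+(1-d^2)$, so
$$(c+d)^2=2c^2+2d^2-(c-d)^2\ge4-3(1-c^2)-3(1-d^2).\qquad\blacksquare$$

### I. Proof of Theorem 4

*(a)* The upper bound is Theorem 1. For the lower bound, use the construction of Appendix H, giving singular value $n^{-j}$ to the two directions with angles $\theta_0\pm\epsilon/\sqrt j$.

Fix one of the two signs. Write $\theta_j=\theta_0\pm\epsilon/\sqrt j$, and label the corresponding frame vectors by $j=1,\dots,q$. Put $u_i(\theta)=\cos\theta\,a_i+\sin\theta\,b_i$.

Exchange the indices $j$ and $j+1$ in the column frames and in the row frames. Since all row angles are equal, this exchanges $v_j$ and $v_{j+1}$. By (8),
$$u_{j+1}(\theta_j)v_{j+1}^T-u_j(\theta_j)v_j^T+E_j\in\mathcal D(f,X),$$
where $E_j\in\mathcal L^\perp$ is deterministic and $\|E_j\|_F\le2/n$.

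Multiply this element by $j$ and sum over $j<q$. Then add $q$ times the element (9) for index $q$. The result is
$$H^\pm=qW^\pm-\sum_{j=1}^q\big[\,j\,u_j(\theta_j)-(j-1)\,u_j(\theta_{j-1})\,\big]v_j^T+O(1/n),$$
where the term with $\theta_{j-1}$ is absent for $j=1$.

The bracket has norm $1$ for $j=1$. For $j\ge2$, its squared norm is
$$1+2j(j-1)\big(1-\cos(\theta_j-\theta_{j-1})\big)\le1+\epsilon^2\big(\sqrt j-\sqrt{j-1}\big)^2\le1+\frac{\epsilon^2}{4(j-1)}.$$
Let $H=H^++H^-$ and $h_q=\sum_{j\le q}1/j$. Then
$$\|H\|_F^2\le2q+\frac{\epsilon^2h_q}2+o(1),\qquad\mathbb E\langle G,H\rangle\ge2q\sqrt n\Big(1+\cos\frac\epsilon{\sqrt q}-o(1)\Big).$$
Using $(1+\cos t)^2\ge4-2t^2$, Lemma 5 gives
$$\frac{m_{\rm cvx}}n\ge2r+\frac{8q-4\epsilon^2}{1+\epsilon^2h_q/(4q)}-o(1)\ge6r-4\epsilon^2-2\epsilon^2h_q-o(1).$$
Finally, $\sin^2t\ge t^2-t^4/3$ and $\epsilon<\pi/4$ give $\Lambda\ge2\epsilon^2h_q-\epsilon^2$. This proves (a).

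*(b)* Theorem 3 gives
$$\frac{m_{\rm cvx}}{nr}\ge2+\big(1+\cos(\theta-\theta_0)\big)^2-o(1).$$
The main term tends to $2+(1+\sqrt\rho)^2$ as $\theta\to0$.

For the upper bound, fix $\eta\in(0,1)$ and let $A=\gamma_1P_1+\gamma_2P_2$ with
$$\gamma_1=(1+\eta)(1+\sqrt\rho)^2,\qquad\gamma_2=4(1+1/\eta).$$
Put $\kappa=\gamma_1\cos^2\theta+\gamma_2\sin^2\theta$, so that $\kappa\ge\gamma_1$. For $x\in\mathcal U^\perp$, the Cauchy–Schwarz inequality and (4) give
$$\|x\|+\ell(x)\le(1+\sqrt\rho)\|x_1\|+2\|x_0+x_2\|\le\big(\gamma_1\|x_1\|^2+\gamma_2\|x_0+x_2\|^2\big)^{1/2}\le\sqrt{\kappa/\gamma_1}\,\|D_Ax\|.$$

So the norm $\sqrt{\kappa/\gamma_1}\,\|A^{1/2}Z\|_*$ satisfies (5), and Steps 3 and 4 of Appendix C apply to it. Since $\|S_A\|_F^2=r(\gamma_1^2\cos^2\theta+\gamma_2^2\sin^2\theta)/\kappa$, we obtain
$$\frac{m_{\rm cvx}}{nr}\le2+\gamma_1\cos^2\theta+\frac{\gamma_2^2}{\gamma_1}\sin^2\theta+o(1).$$
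Letting $\theta\to0$ and then $\eta\to0$ gives $2+(1+\sqrt\rho)^2$ again.

Since $\Lambda/r\to1-\rho$, the ratio in the theorem tends to
$$\frac{4-(1+\sqrt\rho)^2}{1-\rho}=\frac{3+\sqrt\rho}{1+\sqrt\rho}.\qquad\blacksquare$$
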